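# Leading Long-Memory Teammates in a Fixed Game: Generically Polynomial for One, Robustly PSPACE-Hard for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot talk to its teammates can still lead them if they best respond to the last $m$ rounds of play. Known exact algorithms for leading optimally take time exponential in $m$, even in a small game. This article fixes the common-payoff game and asks how the difficulty grows with the memory. With one teammate, every game with a unique best joint action can be solved exactly in time polynomial in $m$, with a degree that depends on the game. When the best payoff is tied, the problem stays in NP for every fixed rational game, and it is NP-complete for one such game. With two noise-free teammates, there is an open set of games on which leading is intractable. In every rational game of this set, it is PSPACE-hard to tell from a given history whether the team can be led to its optimum or must stay near its worst payoff forever.

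**Keywords:** ad hoc teamwork, repeated games, bounded memory, dynamic programming, computational complexity

## 1. Introduction

Suppose that you must add a new robot to a warehouse where an older one is already at work. The old robot accepts no messages. It logs what its coworker did during the last thousand shifts and picks the routine that would have suited those shifts best. Your robot knows a better division of labor, but it can bring about the change only by filling that log with well-chosen actions. Must it reason about every possible thousand-entry log to find the cheapest plan? And does it matter whether there is one old robot or two?

Stone, Kaminka, Kraus, Rosenschein and Agmon [1, 2] formalized this task as *leading* a best-response teammate in a repeated common-payoff game. Their algorithm is exponential in the memory size $m$, and they proved the problem NP-hard. They named the dependence on memory, and teams with more members, among the main directions for further work. Their reduction, however, enlarges the payoff matrix along with the memory, so it does not say whether a long memory is an obstacle in its own right. Recent exact algorithms for partners of this kind remain exponential in $m$ [3].

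We study this question in two settings. In both, the game is fixed and the input is the history that the teammates remember.

1) *One teammate.* If the best joint action is unique, as it is in almost every game, an optimal plan can be computed in time polynomial in $m$ (Theorem 2.3). Some such assumption is needed unless P = NP, because one fixed game with tied optima is NP-complete. No fixed rational game is harder than NP (Theorems 2.5 and 2.6).

2) *Two teammates.* There is a fixed game in which deciding whether the team can be led to its optimum at all is PSPACE-complete. The hardness survives every sufficiently small rational perturbation of the payoffs, with a tolerance independent of $m$. In these games the optimum may be attainable only after $2^{\Omega(m)}$ rounds (Theorem 3.1).

Thus for a pair of agents, hardness caused by memory is confined to a set of games of measure zero. For a team of three, it occurs on an open set.

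Sections 2 and 3 treat the two settings. Section 4 describes earlier work, and Section 5 concludes. The appendices contain the NP-hardness reduction and an encoding lemma used in both hardness proofs.

### 1.1. Problem Scope and Motivation

We control Agent $A$. As in [1], the other agents follow a fixed and known rule, and a plan may be requested from any starting history. We fix the game because the task and the teammate come from different places: the task determines the payoffs, while the memory size was chosen by whoever built the teammate.

Our results concern growth in $m$. The degree of our polynomial can be high, and our hard games have large, though constant, numbers of actions.

## 2. Leading One Teammate: Long Memories in a Fixed Game

### 2.1. Formalism

Agent $A$ has $x$ actions, Agent $B$ has $y$ actions, and both receive the payoff $M[a,b]$. We assume that $M$ is not constant and work with the *regrets*
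$$c(a,b)=\max M-M[a,b]\ge 0 .$$
Let $c_{\max}$ be the largest regret and $c_{\min}$ the smallest positive one. Put $\rho=c_{\max}/c_{\min}$.

The *history* is a sequence $a_{1-m},\dots,a_0$ of actions of $A$. The *window* in round $t\ge1$ is $a_{t-m},\dots,a_{t-1}$. Its count vector is $h_t=\sum_{r=t-m}^{t-1}e_{a_r}$, where $e_a$ denotes a unit vector. For a count vector $h$, define the *load* of $b$ and the minimum load by
$$L(b,h)=\sum_a h(a)\,c(a,b),\qquad \Phi(h)=\min_b L(b,h).$$
Agent $B$ plays $b_t=BR(h_t)$, the action of minimum load, breaking ties by lowest index.

The *cost* of a sequence $a_1,a_2,\dots$ is $\sum_{t\ge1}c(a_t,b_t)$. A round with zero regret is *free*. In the decision version of the problem, we ask whether some sequence has cost at most a given threshold.

In [1], $B$ may also act uniformly at random with probability $\epsilon<1$. Passing to expected payoffs scales $M$ and adds a constant to each row, which leaves best responses unchanged. The upper bounds of this section therefore cover that case, with the expected payoff matrix in place of $M$.

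**Lemma 2.1.** *Once $\Phi(h_t)=0$, repeating the last action is free forever. From every history there is an optimal sequence, and its cost is at most $mc_{\max}$.*

*Proof.* If $\Phi(h_t)=0$, then $b_t$ has zero regret against every action in the window. Repeating the last action is thus free and keeps the load of $b_t$ at zero, so $\Phi(h_{t+1})=0$.

Playing a row that contains a zero for $m$ rounds makes $\Phi=0$, at cost at most $mc_{\max}$. Only finitely many sums of regrets lie below this bound, so the minimum is attained. ∎

### 2.2. Finding Optimal Sequences and Analysis

#### 2.2.1. Folding Time

Agent $B$ uses only counts, but counts are not a sufficient state for planning. To update them we must know which action leaves the window next. A dynamic program that moves forward in time therefore stores the whole window.

We avoid this by choosing the actions in a different order. Cut time into *blocks* of $m$ rounds, with the history as block 0. We choose the first action of every block, then the second action of every block, and so on. An action is then chosen at the same moment as the action that later displaces it, and need not be remembered.

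**Lemma 2.2.** *Let round $t$ have an arbitrary cost $\gamma_t(a_t,h_t)$. The cheapest sequence of $Km$ actions, subject to any given condition on the final count vector, can be found with*
$$O\big(Kx^K(m+1)^{2(x-1)K+1}\big)$$
*evaluations of the costs and the condition.*

*Proof.* Let $P_k(s)$ count the first $s$ actions of block $k$, and let $T_k=P_k(m)$. In round $t=(k-1)m+s+1$, where $0\le s<m$, the window consists of the last $m-s$ actions of block $k-1$ and the first $s$ actions of block $k$. Hence
$$h_t=T_{k-1}-P_{k-1}(s)+P_k(s). \tag{1}$$
The history supplies $T_0$ and every $P_0(s)$.

Enumerate the totals $(T_1,\dots,T_K)$ for which $T_K$ meets the final condition. For each choice, build a layered graph. The nodes of layer $s$ are the tuples $(P_1,\dots,P_K)$ of count vectors that each sum to $s$ and satisfy $P_k\le T_k$. An edge chooses one action $a^k$ for each block and adds $e_{a^k}$ to $P_k$. Its weight is
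$$\sum_{k=1}^K\gamma_{(k-1)m+s+1}\big(a^k,\;T_{k-1}-P_{k-1}+P_k\big),\qquad\text{where }P_0=P_0(s).$$

Paths from $(0,\dots,0)$ to $(T_1,\dots,T_K)$ correspond bijectively to action sequences with these block totals. By (1), the weight of a path is the cost of its sequence.

There are at most $(m+1)^{(x-1)K}$ choices of totals and at most that many nodes per layer. Each node has at most $x^K$ outgoing edges. Computing shortest paths layer by layer gives the bound. ∎

#### 2.2.2. A Unique Best Joint Action

It remains to bound the number of blocks independently of $m$. Call an action of $A$ *promising* if its row contains a zero regret. Call the game *focal* if some action $b^*$ has zero regret against all promising actions. Every game with a unique best joint action is focal.

```
Algorithm 1  FoldedLead(c, history)
 1: K = floor(ρ²) + 2
 2: for all block totals (T_1,...,T_K) with Φ(T_K) = 0 do
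 3:     Val[0,...,0] = 0; all other entries of Val are ∞
 4:     for s = 0 to m − 1 do
 5:         for all edges P → P' from layer s, with actions a^1,...,a^K do
 6:             step = Σ_k c(a^k, BR(T_{k−1} − P_{k−1} + P_k))
 7:             Val[P'] = min(Val[P'], Val[P] + step)
 8:     record a path attaining Val[T_1,...,T_K]
 9: return the actions of the cheapest recorded path, block by block,
    and then its last action forever
```

**Theorem 2.3.** *Let the game be focal, and let $K=\lfloor\rho^2\rfloor+2$. For every $m$ and every history, some optimal sequence incurs no cost after round $(K-1)m$. Algorithm 1 finds an optimal sequence with*
$$O\big(Kx^{K+1}y\,(m+1)^{2(x-1)K+1}\big)$$
*arithmetic operations. In particular, every fixed game with a unique best joint action is solvable in time polynomial in $m$.*

*Proof.* Call a window or block *light* if fewer than $m/\rho$ of its actions are unpromising.

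In a light window, the load of $b^*$ is less than $(m/\rho)c_{\max}=mc_{\min}$. A column with no zero has load at least $mc_{\min}$. So the column chosen by $B$ contains a zero, and $A$ has a free action. That action is promising, so the window stays light. Agent $A$ can continue in this way forever. After $m$ such rounds, all actions in the window are promising, and $\Phi=0$.

Now take an optimal sequence. A block that is not light costs at least $mc_{\min}/\rho=mc_{\max}/\rho^2$. By Lemma 2.1 there are at most $\lfloor\rho^2\rfloor$ such blocks, so one of blocks $1,\dots,K-1$ is light. Replace everything after that block by the free continuation just described. The resulting sequence is optimal and has $\Phi(T_K)=0$.

Conversely, any $K$ blocks with $\Phi(T_K)=0$ extend at no cost, by Lemma 2.1. Algorithm 1 minimizes over exactly these sequences. The running time follows from Lemma 2.2, since a best response takes $O(xy)$ operations. ∎

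The length bound is linear in $m$, as is the bound in Conjecture 2.1 of [1]. Our coefficient depends on the payoffs, whereas the conjectured one is $y-1$.

Folding also applies outside teams. Ahmadi, Blum, Chakarov and Dutz [3] consider a partner whose action is drawn from an arbitrary known distribution determined by $h_t$. For nonnegative payoffs, they obtain half of the optimal expected payoff in time polynomial in $m$, and they ask whether a better factor is possible.

**Corollary 2.4.** *In that setting, for every horizon $N$ and every $K\ge1$, a fraction $K/(K+1)$ of the optimum can be obtained with $N(m+1)^{O(xK)}$ evaluations of the partner's rule.*

*Proof.* For each residue modulo $K+1$, set to zero the payoffs of all blocks with that residue. The objective splits into independent pieces. Each consists of a zeroed block, or the history, followed by at most $K$ blocks. Solve each piece by Lemma 2.2 and keep the best residue. Some residue deletes at most a fraction $1/(K+1)$ of the payoff of an optimal sequence. ∎

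#### 2.2.3. Tied Optima

In a game that is not focal, the team may move among several optimal joint actions for a long time without paying anything. Common payoffs still limit how long this can last.

**Theorem 2.5.** *Suppose that all regrets are integers at most $W$. Every optimal sequence reaches $\Phi=0$ within $(3mW+1)(ym+1)$ rounds. Hence the decision problem is in NP for every fixed rational game.*

*Proof.* In every round,
$$\Phi(h_{t+1})\le L(b_t,h_{t+1})=\Phi(h_t)+c(a_t,b_t)-c(a_{t-m},b_t). \tag{2}$$
An optimal sequence has at most $mW$ rounds that are not free. By (2), the increases of $\Phi$ add up to at most $mW$. Since $\Phi(h_1)\le mW$, at most $2mW$ rounds decrease $\Phi$. So all but $3mW$ rounds are *quiet*, meaning that they are free and leave $\Phi$ unchanged.

After a quiet round, (2) shows that $b_t$ still has minimum load. Thus the index of $B$'s action does not increase. Among any $ym$ consecutive quiet rounds, $B$ therefore plays one action $m$ times in a row. These rounds are free, so the load of that action becomes zero. This proves the bound.

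By Lemma 2.1, a prefix that ends with $\Phi=0$ certifies the cost. ∎

**Theorem 2.6.** *There is a fixed integer game for which it is NP-complete to decide, given a history, whether the optimal cost is zero.*

The proof is in Appendix A. It also shows that the dependence on $\rho$ in Theorem 2.3 cannot be made polynomial.

**Corollary 2.7.** *There are constants $x,y$ such that, unless P = NP, no algorithm solves all $x\times y$ games with a unique best joint action in time polynomial in $\rho$ and the input size.*

*Proof.* The game of Appendix A has a row $a^*$ with exactly one zero. On yes-instances, a sequence of cost zero switches permanently to $a^*$ within $m^2$ rounds. Add $1/(2m^2)$ to every regret outside this row. Best responses are unchanged, the optimum becomes unique, and $\rho=O(m^2)$. Yes-instances now cost at most $1/2$, and no-instances cost at least $1$. ∎

### 2.3. One-Teammate Summary

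| Fixed rational game | Rounds sufficient for an optimal plan | Complexity in $m$ |
|---|---|---|
| Unique optimum, or focal | $O(m)$ | Polynomial |
| Arbitrary | $O(m^2)$ | In NP, and NP-complete for some game |

## 3. Leading Two Teammates: Hardness on an Open Set of Games

A random perturbation of the payoffs makes the hard game of Section 2 focal. We now show that no such remedy exists for two teammates.

### 3.1. Formalism

Agents $A$, $B$ and $C$ receive a common payoff $u(a,b,c)$. A history or window now consists of $m$ joint actions. Agent $B$ plays an action of maximum *score*, where the score of $b$ is either
$$\sum_r u(a_r,b,c_r)\qquad\text{or}\qquad\frac1m\sum_{r,r'}u(a_r,b,c_{r'}),$$
with sums over the window. The first rule responds to the others' joint frequencies, and the second to the product of their separate frequencies. Agent $C$ behaves in the corresponding way. Neither teammate explores at random.

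Fix either rule, and let $\|u\|$ be the largest absolute payoff. We use three immediate facts.

- Scores are linear in $u$ and depend only on the counts of joint actions in the window.
- A score has absolute value at most $m\|u\|$.
- Replacing one joint action in the window changes a score by at most $4\|u\|$.

**Theorem 3.1.** *For every $\eta\in(0,\frac12)$ there is a nonempty open set of three-player games, with payoffs in $(0,1)$, that has the following property. For each fixed rational game in the set, and under any tie-breaking, it is PSPACE-hard to distinguish two kinds of histories:*

- *Yes: $A$ can make the team earn its maximum payoff, which exceeds $1-\eta$, in every round from some round on.*
- *No: whatever $A$ does, every round pays less than $\eta$.*

*Moreover, for infinitely many $m$ there is a Yes history from which each of the first $2^{\Omega(m)}$ rounds pays less than $\eta$, whatever $A$ does.*

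With lowest-index tie-breaking, deciding whether the maximum payoff can eventually be sustained is in PSPACE. One guesses, a window at a time, a path to a cycle of optimal joint actions, and applies Savitch's theorem [13]. This decision problem is therefore PSPACE-complete in each of the games above.

In the proof, the teammates form a clock and check that $A$ writes out a computation without error. A perturbation of size $\delta$ can shift their scores by $\delta m$, far more than the margins on which this check relies. We deal with that in two steps. The computation is encoded so that the shift stays nearly constant over time, and the history is chosen to cancel that constant.

### 3.2. Computations as Sequences

A *strip system* consists of a finite set $\Sigma$ of symbols and two relations $H,V\subseteq\Sigma^2$. Each symbol has a *phase* in $\mathbb Z_3$. From the first symbol of a pair to the second, the phase rises by 1 in $H$ and by 2 in $V$. One symbol of each phase is designated *final*.

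Let $n\equiv8\pmod{12}$, so that $n\equiv2\pmod 3$. A *seed* of width $n$ is a sequence $\sigma_{-2n},\dots,\sigma_0$ of nonfinal symbols in which $\sigma_t$ has phase $t\bmod3$ and, wherever defined,
$$(\sigma_{t-1},\sigma_t)\in H,\qquad(\sigma_{t-n},\sigma_t)\in V. \tag{3}$$
A *run* is a finite or infinite extension of the seed that satisfies (3). The seed is *accepting* if some run has three consecutive times $t$ at which $\sigma_t$ and $\sigma_{t-n}$ are both final. It is *rejecting* if no run contains a final symbol.

**Lemma 3.2.**

*(a) There are a strip system and a polynomial-time map from Boolean formulas to seeds such that satisfiable formulas give seeds that accept by time $n^2$, and unsatisfiable formulas give rejecting seeds.*

*(b) There are a strip system and a polynomial-time map from quantified Boolean formulas to seeds such that true formulas give accepting seeds and false formulas give rejecting seeds. Each of these seeds has a single infinite run, of which every run is a prefix. No final symbol occurs before time $2^{\Omega(n)}$.*

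*The runs in (b) are also balanced. That is, put $\theta_t=(\sigma_{t-1-n},\sigma_{t-1},\sigma_t)$ for $t>-n$. There are constants $C_0$ and $\mu(\theta)$, independent of the formula, such that in every interval $I$ of at most $n$ such times, each triple $\theta$ occurs within $C_0$ of $\mu(\theta)|I|$ times.*

The proof is in Appendix B. For the rest of this section we use part (b), write $(\sigma_t)$ for the infinite run, and set $m=n$. By padding the formula, we may assume that $m$ exceeds any given constant.

### 3.3. The Game

Let
$$S=\{(d,\kappa): d\in\mathbb Z^\Sigma,\ \|d\|_1\le4,\ \kappa\in\{-1,0,1\}\}.$$
The actions of each teammate are the *reports* $(i,s)\in\mathbb Z_3\times S$.

- A report is *valid* if $s=(e_\sigma-e_{\sigma'},0)$, where $(\sigma',\sigma)\in V$ and $\sigma$ has phase $i-1$.
- All other reports are *bad*.
- The *good* report is the valid report with $i=1$ in which $\sigma$ and $\sigma'$ are final.

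Number the pairs (teammate, report) by $1,\dots,q$. Write $\#_B(b)$ and $\#_C(c)$ for these numbers, and $s_k$ for the vector in report number $k$.

An action of $A$ is a triple $a=(\alpha,\beta,k)$, with $(\alpha,\beta)\in H$ and a *tag* $k\in\{-q,\dots,q\}$. Put $v(a)=(e_\beta-e_\alpha,\,k)$ and $\tau=1/10$. For $b=(i,s)$ and $c=(i',s')$, define
$$u_0(a,b,c)=2(s+s')\cdot v(a)+\big(1-3\cdot\mathbf 1[i=i']\big)+\tau\mathbf 1\big[|k|=\#_B(b)\big]+\tau\mathbf 1\big[|k|=\#_C(c)\big].$$
Let $U=\|u_0\|+1$, and let $G\ge12U/\eta$ be an integer. We consider all games
$$u=u_0+p+9U\cdot\mathbf 1[b,c\text{ both bad}]+G\cdot\mathbf 1[b,c\text{ both good}],\qquad\|p\|<\delta. \tag{4}$$
Here $p$ is an arbitrary function of the joint action, and we call the last two terms *bonuses*. With $C_1=4C_0|\Sigma|^3(2q+1)$, the constant $\delta>0$ is chosen so that
$$8q^2\delta<\tau,\qquad4(C_1+1)\delta<\tau. \tag{5}$$

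We next define the intended play. Let $Z=\lfloor m/(2q)\rfloor$ and $z\in\{0,\dots,Z\}^q$. Form a word $k_{1-m},\dots,k_0$ from $z_1$ copies of $1$, then $z_1$ copies of $-1$, then $z_2$ copies of $2$, and so on through $-q$, followed by zeros. Extend it with period $m$. Any $m$ consecutive tags then sum to zero.

In round $t>-m$ of the *script*, $A$ plays $(\sigma_{t-1},\sigma_t,k_t)$, and both teammates play the valid report
$$\big(t\bmod3,\ (e_{\sigma_{t-1}}-e_{\sigma_{t-1-n}},\,0)\big).$$
The history produced by our reduction is rounds $1-m,\dots,0$ of the script. It contains no bad or good report. Only $z$ remains to be chosen.

### 3.4. Analysis

#### 3.4.1. The history can cancel the perturbation

Let $E_k(t)$ be the contribution of $p$ to the score of report number $k$ in round $t$, when the script has been followed so far.

**Lemma 3.3.** *One can choose $z$, in polynomial time when $p$ is rational, so that for all $k$ the quantity*
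$$\Delta_k(z)=2\tau z_k+E_k(1)+\|s_k\|_2^2-\tau Z$$
*satisfies $|\Delta_k(z)|\le2\tau$. Also, $|E_k(t)-E_k(1)|\le4C_1\delta$ for all $t\ge1$.*

*Proof.* Choose $z$ to minimize $\sum_k|\Delta_k(z)|$. Since $q$ is constant, exhaustive search takes polynomial time.

We have $|E_k(1)|\le\delta m$. By (5), and because $m$ is large, $\Delta_k<0$ whenever $z_k=0$, and $\Delta_k>0$ whenever $z_k=Z$.

Suppose that $|\Delta_k|>2\tau$. Then we can move $z_k$ by one against the sign of $\Delta_k$ while keeping it in range. Through the term $2\tau z_k$, this lowers the objective by $2\tau$. The move shifts each of the $2q$ boundaries in the tag word by at most two places, so it alters at most $4q$ rounds of the history. Each of the $q$ values $E_j(1)$ therefore changes by at most $16q\delta$. Since $16q^2\delta<2\tau$, the objective decreases, which is a contradiction.

For the second claim, note that the scripted joint action in round $t$ is determined by $(\theta_t,k_t)$. In any window, the rounds with a given tag form at most two intervals, and their total length is the same for all windows. By balance, the count of each pair $(\theta,k)$ differs by at most $4C_0$ between two scripted windows. So at most $C_1$ replacements turn the counts of one window into those of the other. ∎

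#### 3.4.2. The teammates detect every deviation

**Lemma 3.4.** *Let $t\ge0$. Suppose that play through round $t$ follows the script, except possibly for $A$'s action in round $t$, and that no good report has been made. If that action is the scripted one, both teammates follow the script in round $t+1$. Otherwise both make a bad report in round $t+1$.*

*Proof.* Let $A$ play $(\alpha,\beta,k)$ in round $t$. The sum of $v$ over the window of round $t+1$ telescopes to $(d,\kappa)$, where
$$d=e_{\sigma_{t-1}}-e_{\sigma_{t-n}}+e_\beta-e_\alpha,\qquad\kappa=k-k_t.$$

Consider the score of the report $(i,s)$ with number $j$. The bonuses contribute nothing. Because $3\mid m+1$, the residue $t+1$ occurs in the window once less often than each other residue. The second term of $u_0$ thus contributes $3\cdot\mathbf 1[i\equiv t+1]-1$.

The tag term for report $j$ contributes $2\tau z_j$, with error at most $\tau$. The perturbation contributes $E_j(1)$, with error at most $4(C_1+1)\delta<\tau$. By Lemma 3.3, up to a term common to all of this teammate's reports, the score is therefore within $4\tau<\frac12$ of the integer
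$$3\cdot\mathbf 1[i\equiv t+1]+2s\cdot(d,\kappa)-\|s\|_2^2.$$
This integer has a unique maximizer. It takes $i\equiv t+1$ and the point of $S$ nearest to $(d,\kappa)$, which is $(d,\operatorname{sign}\kappa)$. Both teammates make that report.

For the scripted action, this is the scripted report. Conversely, suppose that the report is valid. Then $\kappa=0$, and $d$ is supported on phases $t$ and $t+1$. The symbol $\sigma_{t-1}$ has phase $t-1$ and $\sigma_{t-n}$ has phase $t+1$, so we must have $\alpha=\sigma_{t-1}$. Validity now gives $(\sigma_{t-n},\beta)\in V$. Hence $\beta$ extends the run, and $\beta=\sigma_t$. ∎

#### 3.4.3. The first verdict is permanent

**Lemma 3.5.** *Let $X$ be either the set of bad reports or the set consisting of the good report. Suppose that both teammates play in $X$ in round $t$, and that no earlier report was bad or good. Then both play in $X$ forever, whatever $A$ does.*

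*Proof.* We use induction on $j\ge1$ to treat round $t+j$. Put $j'=\min(j,m)$, and let $b$ be $B$'s report in round $t$.

No bonus entered the scores of round $t$, so $b$ had the top score under $u_0+p$. The window of round $t+j$ arises from that of round $t$ by $j'$ replacements. Under $u_0+p$, report $b$ now trails any other report by at most $8Uj'$.

Agent $C$'s last $j'$ reports lie in $X$, so $b$ has a bonus of at least $9Uj'$. Reports outside $X$ have no bonus. Every best response of $B$ therefore lies in $X$. The same argument applies to $C$. ∎

*Proof of Theorem 3.1.* In the games (4), a round in which both reports are good pays between $G-U$ and $G+U$. Every other round pays between $-U$ and $10U$. Rescale by $u\mapsto(u+2U)/(G+4U)$, which preserves best responses. We obtain an open set of games with payoffs in $(0,1)$. Rounds of the first kind pay more than $1-\eta$, and all others pay less than $\eta$.

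Suppose that the formula is true. At some time $t\equiv0\pmod3$, both $\sigma_t$ and $\sigma_{t-n}$ are final, so the script contains the good report. If $A$ follows the script, Lemma 3.4 shows that the teammates reach that report. By Lemma 3.5 they repeat it forever. Agent $A$ then plays its best action against it and obtains the maximum payoff.

Suppose that the formula is false. Then the script contains no good report. If $A$ ever deviates, Lemmas 3.4 and 3.5 show that all later reports are bad. In either case every round pays less than $\eta$.

The same reasoning shows that, for a true formula, no good report can occur earlier than it does in the script. This takes $2^{\Omega(m)}$ rounds. ∎

### 3.5. Two-Teammate Summary

In every rational game of one open set:

- Deciding whether the team can be led to its optimum is PSPACE-complete.
- Approximating the best long-run average payoff within $\frac12-\eta$ is PSPACE-hard.
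- An attainable optimum can be exponentially many rounds away.

Games with a unique best joint action are open and dense, so this set contains rational games that have one.

## 4. Related Work

### 4.1. Leading Teammates

The one-teammate model, its exponential algorithm and its NP-hardness for growing matrices come from [1, 2]. Agmon and Stone [4] introduced leading with several teammates. They showed that the optimum may be out of reach, and gave a polynomial algorithm for the best reachable cycle when teammates respond to the latest round. Theorem 3.1 concerns their reachability question when the memory grows. Agmon, Barrett and Stone [5] study uncertainty about the teammate, which we do not consider.

### 4.2. Planning against Learners

The closest algorithmic work is that of Ahmadi et al. [3]. Their exact method for a horizon of $N$ rounds takes time $O(x^{m+2}yN)$. Their approximation uses a dynamic program over two count vectors to choose one unpaid block and one paid block together. Lemma 2.2 extends that idea to any number of interacting blocks. Combining it with a bound on the number of blocks is what makes Theorem 2.3 exact. Stacking successive delay intervals is also a classical device in optimal control, due to Guinn [6]. Corollary 2.4 uses the standard shifting argument [7].

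Hardness results for planning against learners appear in [3, 8, 9]. In those results the game is part of the input, and the players' payoffs differ. Our lower bounds use one fixed game with a common payoff. Malik, Li and Singh [10] study the statistical side of rewards that depend on recent action counts.

Three ingredients of our proofs have familiar origins. Inequality (2) is a sliding-window form of a comparison used to analyze fictitious play [11]. The clock of Section 3 is a miscoordination cycle, a known feature of deterministic best responses to past play [12]. Appendix B builds on the textbook tableau encoding of computations [13].

## 5. Summary and Discussion

With one teammate and a unique best joint action, a long memory causes only polynomial growth in the work of finding an optimal plan. Tied optima can raise the difficulty to NP-completeness, and common payoffs keep it from rising further. With two teammates, each can reinforce the other's choices beyond the leader's control. Leading can then be PSPACE-complete, even on an open set of games.

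Three questions remain open. We do not know whether games with a unique optimum can be solved in time $f(M)\,m^{O(1)}$, with a degree independent of the game. We do not know how few actions suffice for either hardness theorem. Finally, Theorem 3.1 tolerates perturbed payoffs, but its proof needs teammates that never act at random. It would be useful to know whether a constant rate of exploration makes larger teams easier to lead.

## Appendix A. NP-hardness in a Fixed Game

We prove Theorem 2.6 using the strip system of Lemma 3.2(a). Membership in NP follows from Theorem 2.5.

### A.1. The game

Agent $A$ has an exit action $a^*$. Its other actions are *tokens*. Each token has a *type* $j\in\{0,1,2,3\}$, with arithmetic on types taken modulo 4, and a *level*:

| Token of type $j$ | Level |
|---|---|
| $\mathrm{fuel}_j$ | $8$ |
| $\mathrm{data}_j(\alpha,\beta)$, for $(\alpha,\beta)\in H$ | $1$ |
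| $\mathrm{ash}_j$ | $0$ |
| $\mathrm{mark}_j$ | $8-2j$ |

The following quantities are linear functions of the count vector $h$.

- $n_j$ is the number of tokens of type $j$, and $F_j$ is their total level.
- $N_j$ is the number of data tokens of type $j$.
- $D$ is the sum of $e_\beta-e_\alpha$ over all data tokens.
- $Q$ is the number of data tokens whose symbol $\beta$ is final.
- $\nu=h(\mathrm{mark}_0)$.

We use five families of *tests*:

- **T1.** $h(\mathrm{mark}_j)\le h(\mathrm{mark}_k)$ for all $j,k$.
- **T2.** $h(\mathrm{fuel}_0)\le h(\mathrm{fuel}_1)\le h(\mathrm{fuel}_2)\le h(\mathrm{fuel}_3)\le h(\mathrm{fuel}_0)+\nu$.
- **T3.** $N_j-N_k\le\nu$ for all $j,k$.
- **T4.** $\|D\|_1\le2\nu$, written as one inequality for each choice of signs.
- **T5.** $D_\sigma-D_{\sigma'}\le\nu$ whenever $\sigma,\sigma'$ have different phases and $(\sigma',\sigma)\notin V$.

Each inequality has the form $\ell(h)\le0$, with integer coefficients $|\ell(e_a)|\le2$.

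Agent $B$'s first four actions are $b^0,\dots,b^3$. A token $a$ of type $j$ has regrets
$$c(a,b^j)=0,\qquad c(a,b^{j+1})=\mathrm{level}(a),\qquad c(a,b^{j+2})=c(a,b^{j+3})=1200.$$
Let $\bar c(a)=600+\mathrm{level}(a)/4$ be their average. The remaining actions of $B$ are as follows.

| Action of $B$ | Regret against token $a$ |
|---|---|
| an *alarm* for each inequality $\ell$ | $\bar c(a)-100\,\ell(e_a)$ |
| an *alarm* for each type $j$ | $\bar c(a)-400\,(1-4\cdot\mathbf 1[a\text{ has type }j])$ |
| the exit action $b^*$ | $\bar c(a)-16\,(2Q(e_a)-5\nu(e_a))$ |

All entries in this table lie strictly between $0$ and $2400$. Finally, $c(a^*,b^*)=0$, and $c(a^*,b)=2400$ for $b\ne b^*$. In particular, no round with an alarm is free. Multiplying all regrets by 4 gives an integer game.

### A.2. The teammate's responses

A window is *legal* if it consists of tokens, has $n_j=m/4$ for every $j$, contains each marker exactly once, and passes all tests.

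**Lemma A.1.**

1. *In a legal window with $Q\le2$, $B$ plays $b^{j+1}$ for some $j$ that minimizes $F_j$.*
2. *In a legal window with $Q\ge3$, $B$ plays $b^*$, and playing $a^*$ forever is free.*
3. *If a legal window with $Q\le2$ becomes illegal when $A$ plays a token, then $B$'s next action is an alarm.*

*Proof.* For a window of tokens, let $\Lambda=600m+\frac14\sum_jF_j$, which is the sum of $\bar c$ over the window. The load of $b^{j+1}$ is $1200(n_{j-1}+n_{j-2})+F_j$. The actions in the second table have loads, respectively,
$$\Lambda-100\,\ell(h),\qquad\Lambda-400(m-4n_j),\qquad\Lambda-16(2Q-5\nu).$$

In a legal window, T2 and T3 give $|F_j-F_k|\le8+1+6=15$. The least load among $b^0,\dots,b^3$ thus lies in $[\Lambda-15,\Lambda]$, and all alarms have load at least $\Lambda$. The load of $b^*$ is at least $\Lambda+16$ if $Q\le2$, and at most $\Lambda-16$ if $Q\ge3$. Replacing a token by $a^*$ never reduces the advantage of $b^*$. This proves the first two parts.

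For the third part, the new window has $Q\le3$ and $|F_j-F_k|\le31$. The load of $b^*$ is at least $\Lambda-96$. There are two cases.

If the type counts have changed, a type alarm has load $\Lambda-1600$, while $b^0,\dots,b^3$ have loads at least $\Lambda-1231$.

Otherwise some test fails, since one step cannot change the marker counts without violating T1. The alarm for that test has load at most $\Lambda-100$, while $b^0,\dots,b^3$ have loads at least $\Lambda-31$. ∎

### A.3. The history

Given a seed of width $n$, form a history from $n$ *segments*. For $i=0,\dots,n-1$, segment $i$ has type $j=i\bmod4$. It consists of $n$ copies of $\mathrm{fuel}_j$ followed by $\mathrm{data}_j(\sigma_{i-n},\sigma_{i+1-n})$. Each of the first four segments also begins with its marker. Thus $m=n(n+1)+4$.

View the window as a ring of $m$ cells, in which $A$ overwrites the oldest cell in each round. Since $4\mid n$, the segments are visited in the type order $0,1,2,3,0,\dots$

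Call the ring *tidy after $i$ visits* if there is a run through $\sigma_i$ for which two conditions hold:

- Each segment reads: its marker if it has one, fuel, one data token, and one ash for each visit it has received. All of these tokens have the segment's type.
- Starting from the next segment, the data tokens spell the consecutive pairs of $\sigma_{i-n},\dots,\sigma_i$.

The history is tidy after zero visits. A tidy ring is legal and has $D=e_{\sigma_i}-e_{\sigma_{i-n}}$. If $j=i\bmod4$, then for some $F$,
$$(F_{j-1},F_{j-2},F_{j-3},F_j)=(F,\;F+2,\;F+4,\;F+6). \tag{6}$$
Indeed, the markers establish (6) initially, and each visit lowers the largest entry by 8.

During the next visit only $F_j$ can change, as long as the window stays legal. While $Q\le2$, Agent $B$ plays $b^j$ if $F_j>F$ and $b^{j+1}$ if $F_j<F$.

### A.4. Satisfiable formulas have cost zero

Take a run that accepts by time $n^2$. In visit $i+1$, Agent $A$ proceeds as follows.

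1. It copies the marker, if any, and all fuel cells but the last.
2. It overwrites the last fuel cell with $\mathrm{data}_j(\sigma_i,\sigma_{i+1})$.
3. It writes ash in the rest of the segment.

Steps 1 and 2 are free under $b^j$. After step 2 we have $F_j=F-1$, so $B$ switches to $b^{j+1}$, and step 3 is free.

Just after step 2, $D=e_{\sigma_{i+1}}-e_{\sigma_{i-n}}$. These two symbols have the same phase, so T5 holds, and T1–T4 are immediate. All other count vectors during the visit are those of tidy rings.

There is fuel for $n^2$ visits. So within $nm<m^2$ rounds, a legal window with $Q=3$ appears. At that point $A$ switches to $a^*$ at no cost, by Lemma A.1.

### A.5. Unsatisfiable formulas have positive cost

Suppose that the seed is rejecting and that some infinite sequence has cost zero. We show that a visit that starts from a tidy ring uses one fuel cell and ends in a tidy ring. This is a contradiction, because there are only $n^2$ fuel cells.

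No data token outside the current segment contains a final symbol. In a legal window, T3 allows at most two data tokens in the current segment, so $Q\le2$. By Lemma A.1 and induction on the rounds, $B$ does not play $b^*$, $A$ plays only tokens, and the window stays legal. In particular, every cell keeps its type and markers are copied.

The first cell of the next segment must also keep its type, $j+1$. Tokens of that type are not free under $b^j$. Hence $F_j\le F$ at the end of the visit. If no fuel cell were changed, (6) would give $F_j\ge F+5$. So some fuel cell is changed.

The first changed fuel cell becomes data or ash, which makes $F_j<F$. Agent $B$ then plays $b^{j+1}$, under which ash is the only free token of type $j$. Writing ash does not raise $F_j$, so the rest of the segment becomes ash. The changed cell must have been the last fuel cell, since losing two fuel tokens violates T2.

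Suppose that this cell became ash. Once the old data token is erased, $D=e_{\sigma_i}-e_{\sigma_{i+1-n}}$. From $\sigma_{i+1-n}$ to $\sigma_i$ the phase rises by 1, so the pair is not in $V$, and T5 fails. The cell therefore became some $\mathrm{data}_j(\alpha,\beta)$. At that moment
$$D=e_{\sigma_i}-e_{\sigma_{i-n}}+e_\beta-e_\alpha.$$
Test T4 forces $\alpha=\sigma_i$ or $\beta=\sigma_{i-n}$. In both cases $\alpha$ has phase $i$ and $\beta$ has phase $i+1$.

In the next round the old data token is erased, leaving
$$D=(e_{\sigma_i}-e_\alpha)+e_\beta-e_{\sigma_{i+1-n}}.$$
The three terms lie in three different phases. So T4 gives $\alpha=\sigma_i$, and T5 gives $(\sigma_{i+1-n},\beta)\in V$. Thus $\sigma_{i+1}=\beta$ extends the run, and the visit ends in a tidy ring. ∎

## Appendix B. Proof of Lemma 3.2

We use the NP-completeness of satisfiability and the PSPACE-completeness of the truth of quantified Boolean formulas [13].

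**The encoding.** Take a one-tape Turing machine that works on $n+1$ cells and keeps its head away from both ends. It idles for its first five steps. On accepting, it writes a reserved letter $\checkmark$ in ten consecutive cells beside its head and then idles forever. On rejecting, it simply idles forever.

In a configuration, let the letter at the head record the scanned letter, the state and the next transition. Successive configurations are then related by a local rule. Each letter is determined by the three letters above it, apart from the choice of transition in a new head letter.

Concatenate the configurations into one sequence $(y_t)$, with $y_0$ ending the fourth configuration. The three letters above $y_t$ are $y_{t-n-2},y_{t-n-1},y_{t-n}$. Wrapping around is harmless because the head avoids the ends.

Let $\Sigma$ consist of the tuples $(y;l_1,l_2,l_3;i)$ in which the local rule allows $y$ below $l_1,l_2,l_3$, and $i\in\mathbb Z_3$ is the phase.

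- $H$ relates $(y;l_1,l_2,l_3;i)$ to every symbol of the form $(y';l_2,l_3,l_4;i+1)$.
- $V$ relates $(y;l_1,l_2,l_3;i)$ to every symbol of the form $(y';l_1',l_2',y;i+2)$.
- The final symbols are $(\checkmark;\checkmark,\checkmark,\checkmark;i)$.

The seed is given by
$$\sigma_t=(y_t;\;y_{t-n-2},y_{t-n-1},y_{t-n};\;t\bmod3),\qquad-2n\le t\le0.$$
In any run, $V$ and $H$ force every later symbol to have this same form. Runs therefore correspond exactly to computations. The seed is accepting if some computation accepts, and rejecting otherwise.

**Part (a).** Use a nondeterministic polynomial-time machine for satisfiability. Take $n\equiv8\pmod{12}$ to exceed a sufficiently large constant multiple of its running time.

**Part (b).** Start with a deterministic polynomial-space machine for quantified Boolean formulas, with a binary tape. Have it first run a binary counter on a constant fraction of that tape, which gives the exponential delay.

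Simulate this machine by one that stores each bit as one of the two codewords
$$0100000\qquad\text{or}\qquad0000100.$$
A simulation step rewrites one codeword and moves to an adjacent one. So every configuration is a concatenation of codewords, except for $O(1)$ cells around the head and $O(1)$ cells at the ends. Pad the ends so that $n\equiv8\pmod{12}$. The run is unique because the machine is deterministic.

It remains to prove balance. The triple $\theta_t$ depends on $t\bmod3$ and on four columns of three successive configurations, from two places left of $t$ to one place right. Outside $O(1)$ positions per configuration, the three configurations agree on these columns and consist of codewords there. At such a position, $\theta_t$ is a fixed function of
$$(t\bmod3,\ y_{t-2}\,y_{t-1}\,y_t\,y_{t+1}). \tag{7}$$

Consider the multiset of pairs (7) over the seven positions of one codeword. It does not depend on the neighboring codewords, since both codewords begin with $0$ and end with $00$. It does not depend on the stored bit, since moving the isolated $1$ by three places preserves phases. So it depends only on the phase at which the codeword starts.

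Because $7\equiv1\pmod3$, three consecutive codewords start at all three phases. They therefore always contribute the same multiset of 21 triples. Let $\mu(\theta)$ be the frequency of $\theta$ in this multiset.

An interval of at most $n$ times meets at most two configurations. It splits into such groups of 21 positions and $O(1)$ leftover positions. This gives the constant $C_0$. ∎
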